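\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Upper and lower bounds for generating all optimal finish times in a tropical scheduling problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\spn}{span}

\begin{document}

\maketitle

\begin{abstract}
A project with $n$ activities and integer time lags is to be scheduled so that the span of its finish times is least. The optimal finish time vectors are described by a tropical cone, and we ask how fast the basis of this cone can be found in terms of its size $K$. The known complete solution by matrix sparsification can produce $3^{n/3}$ vectors when $K=1$. We give an algorithm whose running time is $2^{O(K)}(1+n/K)^{K/3}$ times a polynomial in the input length. We then construct projects which show that the coefficient $1/3$ cannot be lowered unless the $k$-Orthogonal Vectors conjecture fails. Two further bounds need no conjecture. The algorithm works with a truncated matrix and with queries for the latest optimal finish times under chosen deadlines. For fixed $K\geq6$ and polynomially bounded lags, $\Theta(n^{\lfloor K/3\rfloor})$ queries are necessary and sufficient in this model. For fixed $k\geq2$, constant-depth circuits need $n^{k-o(1)}$ gates to decide whether $K>3k$.
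\end{abstract}

\section{Introduction}

Tropical (max-plus) algebra turns the precedence constraints of a project into linear equations and inequalities, and has long been used in scheduling \cite{CG,Butkovic}. One criterion that suits this framework is the span of the finish times, that is, the interval between the first and the last completion. Its minimization was studied by Butkovi\v{c} and Tam \cite{BT} and by Krivulin \cite{K13}.

In \cite{K17}, Krivulin solved completely the problem of finding start times $\bm{x}$ and finish times $\bm{y}$ of $n$ activities that
\begin{equation}
\begin{aligned}
&\text{minimize}
&&\max_{i}y_{i}-\min_{i}y_{i},
\\
&\text{subject to}
&&\bm{A}\bm{x}=\bm{y},\quad
\bm{B}\bm{x}\leq\bm{x},\quad
\bm{C}\bm{y}\leq\bm{x},\quad
\bm{y}\leq\bm{f},
\end{aligned}
\label{P-main}
\end{equation}
where the products are tropical. Matrix sparsification and backtracking yield a matrix $\bm{S}_{0}$, and the optimal finish time vectors are combinations of the columns of a product $\bm{D}\bm{S}_{0}$. The technique was later applied to other problems in \cite{K18,K20}.

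The columns of $\bm{D}\bm{S}_{0}$ may be dependent even though those of $\bm{S}_{0}$ are not. In the numerical example of \cite{K17}, four columns are reduced to two by inspection. The reduction can be exponential, so it is natural to seek the reduced list without forming $\bm{S}_{0}$. We call this list the basis of the optimal finish times, and denote its size by $K$.

Our aim is to determine how far the solution can be improved in this way. We assume that the time lags are integers. Let $K\geq3$ and $k=\lfloor K/3\rfloor$. By a \emph{probe} we mean a computation of the latest optimal finish times for one deadline vector of our choice. The results are as follows.
\begin{enumerate}
\item
The basis can be found in time $2^{O(K)}(1+n/K)^{k}$ times a polynomial in the input length. The algorithm needs only the minimum span $\Delta$, a truncated form of $\bm{D}$, and $2^{O(K)}(1+n/K)^{k}+O(Kn\log(\Delta+2))$ probes (Theorem~\ref{T-upper}).
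\item
If $n\geq8k$, every algorithm with this access to the data makes at least $(1+n/K)^{k}$ probes on some project with at most $K$ basis vectors (Theorem~\ref{T-probes}). For fixed $k\geq2$, constant-depth circuits that read all the data need $n^{k-o(1)}$ gates to decide whether there are more than $3k$ basis vectors (Corollary~\ref{C-circuits}).
\item
For unrestricted algorithms, the coefficient $1/3$ in the exponent is optimal under the $k$-Orthogonal Vectors conjecture. Time polynomial in the input and output is impossible unless $\mathrm{P}=\mathrm{NP}$. Time $\varphi(K)$ times a polynomial, with $\varphi$ computable, is impossible unless $\mathrm{FPT}=\mathrm{W}[2]$ (Theorem~\ref{T-time}).
\end{enumerate}

The coefficient $1/3$ comes from a trade-off. A missing solution can be isolated by tightening the deadlines of some number $\kappa\leq K$ of activities, which can be chosen in about $n^{\kappa}$ ways. We show that, for $\kappa\geq2$, the same search can be carried out in dimension $K-\kappa$. There the tropical upper bound theorem of Allamigeon, Gaubert and Katz \cite{AGK1} leaves about $n^{(K-\kappa)/2}$ cases. The two counts agree at $\kappa=K/3$.

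The closest earlier results are of three kinds. First, the minimal solutions of a system $\bm{D}\bm{u}\geq\bm{b}$, from which the columns of $\bm{S}_{0}$ are assembled, can be listed in incremental quasi-polynomial time by a result of Elbassioni \cite{E} (see also \cite{AGK2}). This gives no comparable bound in terms of $K$, as Example~\ref{X-gap} shows. Second, our cone is the set of points of a tropical span that are nearest to the origin in Hilbert's projective metric. Sets of nearest points have been described for tropical half-spaces \cite{AGNS} and, in the $\ell^{\infty}$ norm, for Bergman fans \cite{Bernstein}.

Third, output-polynomial algorithms are excluded, unless $\mathrm{P}=\mathrm{NP}$, for several related Boolean problems. These include prime implicants of depth-three monotone formulas \cite{GuK}, dualization in lattices \cite{BK} and, by a recent result of Babin \cite{Babin}, characteristic models of Horn formulas, the Boolean counterpart of the generators of a tropical cone. Our consequence for $\mathrm{P}$ and $\mathrm{NP}$ is of the same kind. The exponent $K/3$, however, requires large lags: for bounded $\Delta$, the time drops to $2^{O(K)}$ times a polynomial (Corollary~\ref{C-bounded}). We know of no earlier result that determines the exponent for problem \eqref{P-main}.

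Two of the devices we use are borrowed. Searching below the maximal vectors that dominate no known solution is standard in monotone generation \cite{GuK} and in multicriteria optimization, where Joswig and Loho \cite{JL} combine it with the tropical upper bound theorem. In the lower bound, two conflicting choices produce a solution that is already known, an idea that goes back to Lawler, Lenstra and Rinnooy Kan \cite{LLR}.

Section~\ref{S-PR} fixes the notation and proves a counting lemma. Section~\ref{S-OP} describes the cone of optimal finish times. The algorithm is developed in Section~\ref{S-UB}, and the lower bounds are proved in Section~\ref{S-LB}.

\section{Preliminary results}
\label{S-PR}

This section collects the facts about max-plus algebra that are used below. Further background can be found in \cite{Butkovic}.

\subsection{Matrices, vectors and cones}

We work in the semifield $\mathbb{R}_{\max,+}$. Products of matrices and vectors are tropical, so that $(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j})$. All other arithmetic is conventional. The signs $\oplus$ and $\wedge$ denote the entry-wise maximum and minimum.

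A scalar combined or compared with a vector acts on each component. In particular, the \emph{shift} $\bm{y}+\lambda$ is a tropical scalar multiple of $\bm{y}$. We write $\max\bm{y}$ for the largest component of $\bm{y}$. The vector $\bm{e}_{t}$ has $1$ in position $t$ and $0$ elsewhere, and $[n]=\{1,\ldots,n\}$.

A vector is regular if its components are finite. A matrix is regular if each row and each column has a finite entry. For a regular matrix $\bm{Z}=(z_{is})$ and a regular vector $\bm{f}$, let $\bm{Z}\backslash\bm{f}$ be the vector with components $\min_{i}(f_{i}-z_{is})$. It is written $(\bm{f}^{-}\bm{Z})^{-}$ in \cite{K17}, and satisfies
\begin{equation}
\bm{Z}\bm{v}\leq\bm{f}
\quad\Longleftrightarrow\quad
\bm{v}\leq\bm{Z}\backslash\bm{f}.
\label{E-res}
\end{equation}

Let $\spn\bm{Z}$ be the set of vectors $\bm{Z}\bm{v}$ with regular $\bm{v}$. By \eqref{E-res}, the greatest element of $\spn\bm{Z}$ below $\bm{f}$ is $\bm{Z}(\bm{Z}\backslash\bm{f})$, which also gives a test for membership in the span. A regular vector that combines only some of the columns belongs to the span, since the other coefficients can be taken very small.

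A tropical cone is a set closed under $\oplus$ and shifts. A finitely generated cone has a \emph{basis}, that is, a generating set in which no vector is a combination of the others. The basis is unique up to shifts, and consists of one vector from each extreme ray. Every generating set contains a shift of each basis vector \cite{BSS,GaK}.

\subsection{Counting lemma}

Let $U(\nu,m)$ be the number of facets of the cyclic $m$-polytope with $\nu$ vertices. The explicit formula for this number gives $U(\nu,m)\leq2\binom{\nu}{\lfloor m/2\rfloor}$. The following result is \cite[Theorem~1]{AGK1}.

\begin{theorem}
\label{T-AGK}
A tropical cone in $(\mathbb{R}\cup\{-\infty\})^{m+1}$ that is defined by $p$ tropical linear inequalities has at most $U(p+m+1,m)$ extreme rays.
\end{theorem}

We need a consequence for intersections of unions of orthants.

\begin{lemma}
\label{L-orthants}
Let $Q$ be a family of at most $M$ points in $\mathbb{Z}^{m}$, and $Q_{1},\ldots,Q_{\ell}$ be subfamilies of $Q$, where $\ell\geq1$. Define
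$$
\Omega=\{\bm{\eta}\in\mathbb{Z}^{m}\mid\text{each $Q_{s}$ contains a point $\bm{q}\geq\bm{\eta}$}\}.
$$
Then $\Omega$ has at most $2^{\ell+m+1}\binom{M+m+1}{\lfloor m/2\rfloor}$ maximal elements. They can be listed in time at most this bound times a polynomial in the size of the data.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial, so let $m\geq1$. The maximal elements of $\Omega$ are the maximal vectors of the form $\bm{q}_{1}\wedge\cdots\wedge\bm{q}_{\ell}$ with $\bm{q}_{s}\in Q_{s}$. In each coordinate, replace the values of the points by their ranks, breaking ties arbitrarily. The map from ranks back to values is nondecreasing and commutes with $\wedge$. Hence each maximal element for the values is the image of a maximal element for the ranks. For the count, we may thus assume that no two points agree in any coordinate.

Let $\bm{\eta}$ be maximal. Let $J$ be the set of those $s$ for which no point of $Q_{s}$ is strictly greater than $\bm{\eta}$ in all coordinates, and put $Q_{J}=\bigcup_{s\in J}Q_{s}$.

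For each $r\in[m]$, we have $\bm{\eta}+\bm{e}_{r}\notin\Omega$, so some $Q_{s}$ has no point above $\bm{\eta}+\bm{e}_{r}$. This $s$ lies in $J$, and $Q_{s}$ has a point $\bm{q}^{r}\geq\bm{\eta}$ whose $r$th coordinate is $\eta_{r}$. Therefore $\bm{\eta}=\bm{q}^{1}\wedge\cdots\wedge\bm{q}^{m}$ with all $\bm{q}^{r}\in Q_{J}$.

By the choice of $J$, the vector $\bm{\eta}$ solves the system
\begin{equation}
\max_{r}(\xi_{r}-q_{r})\geq0,
\qquad
\bm{q}\in Q_{J}.
\label{I-system}
\end{equation}
Take a minimal solution $\bm{\xi}\leq\bm{\eta}$ in $(\mathbb{R}\cup\{-\infty\})^{m}$. Since $\bm{q}^{r}\geq\bm{\xi}$, the inequality for $\bm{q}^{r}$ forces this point to agree with $\bm{\xi}$ in some coordinate. At most $m$ points do so, and $\bm{\eta}$ is the minimum of some of them. Each pair $(J,\bm{\xi})$ thus accounts for at most $2^{m}$ vectors $\bm{\eta}$.

Consider the cone defined by $\xi_{0}\leq\max_{r}(\xi_{r}-q_{r})$ for $\bm{q}\in Q_{J}$. If $(0,\bm{\xi})$ is the maximum of two vectors of this cone, then one of them has $\xi_{0}=0$, and equals $(0,\bm{\xi})$ by minimality. So distinct minimal solutions of \eqref{I-system} give distinct extreme rays. The bound now follows from Theorem~\ref{T-AGK}, as there are at most $2^{\ell}$ sets $J$.

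To list the maximal elements, add the subfamilies one at a time. After $Q_{s}$ is added, each maximal element has the form $\bm{\eta}\wedge\bm{q}$, where $\bm{\eta}$ was maximal before and $\bm{q}\in Q_{s}$. A candidate is maximal exactly when increasing any one coordinate by $1$ takes it out of the current set. Repetitions are removed by sorting, and the bound holds at every stage.
\end{proof}

\section{The optimization problem}
\label{S-OP}

We now describe the set to be generated and the operations that give access to it.

\subsection{The cone of optimal finish times}

As in \cite{K17}, we assume that the matrix $\bm{A}$ in \eqref{P-main} is regular, that $\bm{B}\oplus\bm{C}\bm{A}$ has no cycle of positive weight, and that $\bm{x}$ and $\bm{f}$ are regular. We also assume throughout that the finite entries of $\bm{A}$, $\bm{B}$ and $\bm{C}$ are integers. Rational data reduce to this case by a change of the time unit. The binary length of the input is denoted by $L$.

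Let $\bm{G}=(\bm{B}\oplus\bm{C}\bm{A})^{\ast}$ be the Kleene star. It is shown in \cite{K17} that the precedence constraints hold exactly when $\bm{x}=\bm{G}\bm{u}$ and $\bm{y}=\bm{A}\bm{G}\bm{u}$ for a regular $\bm{u}$. From now on, $\bm{D}$ is the regular matrix $\bm{A}\bm{G}$ with each column $\bm{d}_{j}$ shifted to have maximum $0$. Then $\max\bm{D}\bm{u}=\max\bm{u}$, and the minimum of \eqref{P-main} found in \cite{K17} reads
$$
\Delta=-\min_{i}\max_{j}d_{ij}.
$$

Define
$$
Y=\{\bm{y}\in\spn\bm{D}\mid\max\bm{y}-\min\bm{y}\leq\Delta\},
\qquad
Y_{0}=\{\bm{y}\in Y\mid\max\bm{y}=0\}.
$$
The set $Y$ is a tropical cone, and the optimal finish time vectors are its elements below $\bm{f}$.

Some row of $\bm{D}$ has maximum $-\Delta$, so the conditions $\bm{u}\leq0$ and $\bm{D}\bm{u}\geq-\Delta$ force $\max\bm{u}=0$. Consequently,
\begin{equation}
Y_{0}=\{\bm{D}\bm{u}\mid\bm{u}\leq0,\ \bm{D}\bm{u}\geq-\Delta\}.
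\label{E-Y0}
\end{equation}
It follows that, for all $\bm{z}\in Y_{0}$ and $\bm{y}=\bm{D}\bm{u}\in Y_{0}$,
\begin{equation}
\bm{z}\oplus\bm{d}_{j}\in Y_{0},
\qquad
\bm{z}\oplus\bm{y}=\bigoplus_{j}\bigl((\bm{z}\oplus\bm{d}_{j})+u_{j}\bigr).
\label{E-join}
\end{equation}

The next statement is implicit in \cite{K17}, and the proof uses the same selection of one entry in each row.

\begin{lemma}
\label{L-integer}
The cone $Y$ has a finite basis that consists of integer vectors of $Y_{0}$.
\end{lemma}

\begin{proof}
Let $\bm{y}=\bm{D}\bm{u}\in Y_{0}$. For each $i$, choose $j(i)$ with $d_{i,j(i)}+u_{j(i)}\geq-\Delta$, and put $\bm{z}=\bigoplus_{i}(\bm{d}_{j(i)}-\Delta-d_{i,j(i)})$. This integer vector satisfies $-\Delta\leq\bm{z}\leq\bm{y}$, and lies in $Y_{0}$. By \eqref{E-join}, $\bm{y}$ is a combination of the vectors $\bm{z}\oplus\bm{d}_{j}$. There are finitely many such vectors in all, and they contain a basis.
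\end{proof}

We call this set \emph{the basis}, and denote its size by $K$. If its vectors $\bm{z}_{s}$ form the matrix $\bm{Z}$, then the optimal finish times are given by
$$
\bm{y}=\bm{Z}\bm{v},
\qquad
\bm{v}\leq\bm{Z}\backslash\bm{f}.
$$
A schedule with these finish times is $\bm{x}=\bm{X}\bm{v}$, where $\bm{X}$ has the columns $\bm{G}((\bm{A}\bm{G})\backslash\bm{z}_{s})$. Describing \emph{all} optimal start times can take far more columns.

\begin{example}
\label{X-gap}
Let $n=3m$, and let all entries of $\bm{B}$ and $\bm{C}$ be $-\infty$. Split the columns of $\bm{A}$ into $m$ triples. For $s\leq m$, row $s$ has $0$ in triple $s$ and $-1$ elsewhere. All other entries equal $1$.

Then $\Delta=1$, and $\bm{x}$ attains this span exactly when all triples of its components have the same maximum. The optimal finish times are unique up to a shift, so $K=1$.

The columns of any matrix that generates the optimal $\bm{x}$ are limits of such vectors, and so also have equal maxima on all triples. Pick one index from each triple, and let $\bm{x}$ equal $0$ at these indices and $-1$ elsewhere. Some shifted column lies below $\bm{x}$ and has maximum $0$. It attains this maximum precisely at the picked indices. Hence every such matrix, including the matrix $\bm{S}_{0}$ of \cite{K17}, has at least $3^{n/3}$ columns.
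\end{example}

\subsection{Latest optimal finish times}

Let $\widehat{\bm{D}}$ be the sparsified matrix of \cite{K17}, in which the entries of $\bm{D}$ smaller than $-\Delta$ are replaced by $-\infty$. It gives the latest optimal finish times without any enumeration.

\begin{lemma}
\label{L-probe}
For a regular vector $\bm{f}$, put $\bm{u}=\bm{D}\backslash\bm{f}$ and $\alpha=\Delta+\min\widehat{\bm{D}}\bm{u}$. Then the greatest element of $Y$ below $\bm{f}$ is
$$
P(\bm{f})=\bm{D}(\bm{u}\wedge\alpha).
$$
In particular, $P(\bm{f})$ takes $O(n^{2})$ operations to compute, and is integer if $\bm{f}$ is.
\end{lemma}

\begin{proof}
Clearly $P(\bm{f})\leq\bm{f}$ and $P(\bm{f})\leq\alpha$. For each $i$, there is $j$ with $d_{ij}\geq-\Delta$ and $d_{ij}+u_{j}\geq\alpha-\Delta$. Then $d_{ij}+\min(u_{j},\alpha)\geq\alpha-\Delta$, and so $P(\bm{f})\in Y$.

Suppose that $\bm{D}\bm{v}\in Y$ lies below $\bm{f}$. Then $\bm{v}\leq\bm{u}$. Put $\beta=\max\bm{v}$. For each $i$, some $j$ satisfies $d_{ij}+v_{j}\geq\beta-\Delta$, which forces $d_{ij}\geq-\Delta$. Thus $\widehat{\bm{D}}\bm{u}\geq\beta-\Delta$, that is, $\beta\leq\alpha$. We conclude that $\bm{v}\leq\bm{u}\wedge\alpha$.
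\end{proof}

A \emph{probe} is an evaluation of $P$ at a vector of $\mathbb{R}^{n}$. The \emph{truncated matrix} is $\bm{D}\oplus(-\Delta)$. A \emph{probing algorithm} receives $\Delta$ and the truncated matrix, makes probes adaptively, and must output the basis. It therefore knows every entry above the threshold $-\Delta$, and learns about the other entries only through probes. Note that it can form $\bm{z}\oplus\bm{d}_{j}$ for any $\bm{z}\in Y_{0}$, because $\bm{z}\geq-\Delta$.

\section{Generation of the basis}
\label{S-UB}

The basis is built one vector at a time. We first reduce each step to a search for an optimal vector that dominates none of the vectors already found. We then construct a small family of deadlines that suffices for this search.

\subsection{Extension of a partial basis}

\begin{lemma}
\label{L-extract}
Let the columns of $\bm{Z}$ be some vectors of the basis, possibly none. Given an integer vector $\bm{y}\in Y$ outside $\spn\bm{Z}$, a further basis vector can be found with $O(n\log(\Delta+2))$ probes.
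\end{lemma}

\begin{proof}
Choose an index $t$ at which $\bm{Z}(\bm{Z}\backslash\bm{y})$ is smaller than $\bm{y}$, or any index if $\bm{Z}$ is empty. Call an integer vector $\bm{h}\leq\bm{y}$ admissible if $P(\bm{h})_{t}=y_{t}$. The vector $\bm{y}$ is admissible, and so is every integer vector between an admissible vector and $\bm{y}$. The components of an admissible vector lie between $y_{t}-\Delta$ and $y_{t}+\Delta$.

Start from $\bm{y}$, and use bisection to lower each component in turn as far as admissibility allows. The result is a minimal admissible vector $\bm{h}$. Since $P(\bm{h})\leq\bm{h}$ is admissible too, we have $\bm{h}=P(\bm{h})\in Y$.

By \eqref{E-res} and Lemma~\ref{L-integer}, $\bm{h}$ is a maximum of integer shifts of basis vectors. One of these shifts has the component $y_{t}$ at $t$. It is admissible, and hence equals $\bm{h}$. Thus $\bm{h}-\max\bm{h}$ is a basis vector. By the choice of $t$, it is not a column of $\bm{Z}$.
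\end{proof}

A matrix $\bm{Z}$ with columns $\bm{z}_{s}\in Y_{0}$ is called \emph{closed} if $\bm{z}_{s}\oplus\bm{d}_{j}\in\spn\bm{Z}$ for all $s$ and $j$. This property can be tested in polynomial time.

\begin{lemma}
\label{L-closed}
Let $\bm{Z}$ be closed and $\bm{y}\in Y_{0}$. Then $\bm{y}\oplus\bm{z}_{s}\in\spn\bm{Z}$ for all $s$. Moreover, $\bm{y}\in\spn\bm{Z}$ if and only if $\bm{y}\geq\bm{z}_{s}$ for some $s$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{E-join}. If $\bm{y}\geq\bm{z}_{s}$, it gives $\bm{y}=\bm{y}\oplus\bm{z}_{s}\in\spn\bm{Z}$. Conversely, if $\bm{y}=\bm{Z}\bm{v}$, then $\max\bm{v}=\max\bm{y}=0$, and $\bm{y}\geq\bm{z}_{s}$ whenever $v_{s}=0$.
\end{proof}

\subsection{A small family of deadlines}

In this subsection, $\bm{Z}$ is a closed integer matrix with $\ell\geq1$ columns. An integer vector $\bm{f}\leq0$ is called \emph{safe} if $\bm{f}\geq\bm{z}_{s}$ holds for no $s$. By Lemma~\ref{L-closed}, the integer vectors of $Y_{0}$ that are missing from $\spn\bm{Z}$ are exactly the safe ones.

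For nonempty sets $I\subseteq[\ell]$ and $T\subseteq[n]$, put
$$
\tau_{i}(I)=\max_{s\in I}z_{is}-1,
$$
and let $\bm{f}_{I,T}$ have the components $\tau_{i}(I)$ for $i\in T$, and $0$ for $i\notin T$.

The next lemma is the main step. It shows that, when at least two deadlines are tightened, each of them removes one dimension from the search.

\begin{lemma}
\label{L-two}
Let $\bm{y}\in Y_{0}$ be safe. Then there are nonempty sets $I$ and $T$ with $|I|=|T|$ such that $\bm{f}_{I,T}$ is safe and $\bm{y}\leq\bm{f}_{I,T}$.

If $|I|\geq2$, then there are also vectors $\bm{\delta},\bm{\delta}'\in\{0,1\}^{\ell}$ and $\bm{\theta}\in\{-\Delta,\ldots,-1\}^{\ell}$, with $\theta_{s}=-1$ for all $s\in I$, such that
\begin{equation}
\bm{y}
\leq
\bm{Z}(\bm{\theta}+\bm{\delta})\wedge\bm{Z}(\bm{\theta}+\bm{\delta}')
\leq
\bm{f}_{I,T}.
\label{I-two}
\end{equation}
\end{lemma}

\begin{proof}
Take a maximal safe vector $\bm{f}\geq\bm{y}$, and put $T=\{t\mid f_{t}<0\}$. This set is nonempty because $\bm{z}_{s}\leq0$.

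For $t\in T$, the vector $\bm{f}+\bm{e}_{t}$ is not safe, so it dominates some column $\bm{z}_{s(t)}$. This column exceeds $\bm{f}$ only at $t$, and there by exactly $1$. The indices $s(t)$ are therefore distinct. If $I$ is the set of these indices, then $f_{t}=\tau_{t}(I)$ for all $t\in T$, and $\bm{f}=\bm{f}_{I,T}$.

Put $\bm{\theta}=\bm{Z}\backslash\bm{f}$. We have $\bm{\theta}\leq-1$ since $\bm{f}$ is safe, and $\bm{\theta}\geq-\Delta$ since $\bm{f}\geq\bm{y}\geq-\Delta$. The description of the columns $\bm{z}_{s(t)}$ gives $\theta_{s}=-1$ for $s\in I$.

Fix $t\in T$. From $\bm{f}\leq\bm{f}+\bm{e}_{t}\leq\bm{f}+1$, we obtain $\bm{Z}\backslash(\bm{f}+\bm{e}_{t})=\bm{\theta}+\bm{\delta}$ for some $\bm{\delta}\in\{0,1\}^{\ell}$. The vector $\bm{y}\oplus\bm{z}_{s(t)}$ lies below $\bm{f}+\bm{e}_{t}$, and belongs to $\spn\bm{Z}$ by Lemma~\ref{L-closed}. Hence
$$
\bm{y}
\leq
\bm{y}\oplus\bm{z}_{s(t)}
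\leq
\bm{Z}(\bm{\theta}+\bm{\delta})
\leq
\bm{f}+\bm{e}_{t}.
$$

A second index $t'\in T$ gives $\bm{y}\leq\bm{Z}(\bm{\theta}+\bm{\delta}')\leq\bm{f}+\bm{e}_{t'}$ in the same way. The minimum of these two chains is \eqref{I-two}.
\end{proof}

To state the resulting bound, we write
$$
k(\ell)=\max(1,\lfloor\ell/3\rfloor),
\qquad
W(n,\ell)=\sum_{j=0}^{k(\ell)}\binom{2n+\ell}{j}.
$$

\begin{theorem}
\label{T-family}
There is a family $F$ of at most $32^{\ell}W(n,\ell)$ safe vectors such that every safe vector of $Y_{0}$ lies below a member of $F$. The family can be computed from $\bm{Z}$ alone, in time at most this bound times a polynomial in the size of $\bm{Z}$.
\end{theorem}

\begin{proof}
Put $k=k(\ell)$. First, include in $F$ all safe vectors $\bm{f}_{I,T}$ with $|I|=|T|\leq k$. There are at most $2^{\ell}W(n,\ell)$ of them.

Next, consider each triple $(I,\bm{\delta},\bm{\delta}')$ with $|I|>k$ and $\bm{\delta},\bm{\delta}'\in\{0,1\}^{\ell}$. Put $R=[\ell]\setminus I$. We extend every $\bm{\eta}\in\mathbb{Z}^{R}$ by the value $-1$ on $I$, and define the isotone map
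$$
g(\bm{\eta})=\bm{Z}(\bm{\eta}+\bm{\delta})\wedge\bm{Z}(\bm{\eta}+\bm{\delta}').
$$

For a row $i$ and a vector $\bm{\gamma}\in\{\bm{\delta},\bm{\delta}'\}$, examine the condition
\begin{equation}
\bm{\eta}\leq-1,
\qquad
(\bm{Z}(\bm{\eta}+\bm{\gamma}))_{i}\leq\tau_{i}(I).
\label{I-active}
\end{equation}
If $z_{is}-1+\gamma_{s}>\tau_{i}(I)$ for some $s\in I$, it never holds. Otherwise it is equivalent to $\bm{\eta}\leq\bm{q}$ in $\mathbb{Z}^{R}$, where $q_{r}=\min(-1,\tau_{i}(I)-z_{ir}-\gamma_{r})$.

Let $Q$ be the family of these points $\bm{q}$, of which there are at most $2n$. For each $s\in[\ell]$, let $Q_{s}$ consist of the points whose row $i$ satisfies $z_{is}>\tau_{i}(I)$. Let $\Omega$ be the corresponding set of Lemma~\ref{L-orthants}.

If $\bm{\eta}\in\Omega$, then $\bm{\eta}\leq-1$, so $g(\bm{\eta})\leq0$. In addition, for each $s$ there is a row $i$ with $g(\bm{\eta})_{i}\leq\tau_{i}(I)<z_{is}$. Thus $g(\bm{\eta})$ is safe. We include $g(\bm{\eta})$ in $F$ for every maximal $\bm{\eta}\in\Omega$.

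We now verify the covering property. Let $\bm{y}\in Y_{0}$ be safe, and apply Lemma~\ref{L-two}. If $|I|\leq k$, then $\bm{y}\leq\bm{f}_{I,T}\in F$. Otherwise $|I|\geq2$, and \eqref{I-two} reads $\bm{y}\leq g(\bm{\theta})\leq\bm{f}_{I,T}$ for one of the triples.

As $\bm{f}_{I,T}$ is safe, each column $\bm{z}_{s}$ exceeds it at some index $t$. Since $\bm{z}_{s}\leq0$, this index lies in $T$, and so $g(\bm{\theta})_{t}\leq\tau_{t}(I)<z_{ts}$. This means that $\bm{\theta}$ satisfies \eqref{I-active} for the row $t$ and one of the two vectors $\bm{\gamma}$, and that the corresponding point belongs to $Q_{s}$. Hence the restriction of $\bm{\theta}$ to $R$ is in $\Omega$. It lies below a maximal element $\bm{\eta}$, and $\bm{y}\leq g(\bm{\eta})\in F$.

It remains to count. Since $\ell\leq3k+2$ and $|I|\geq k+1$, the dimension $m=|R|$ satisfies $m\leq2k+1$ and $m\leq\ell-2$. By Lemma~\ref{L-orthants}, each of the at most $8^{\ell}$ triples contributes at most $2^{2\ell-1}W(n,\ell)$ vectors. Therefore
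$$
|F|\leq(2^{\ell}+2^{5\ell-1})W(n,\ell)\leq32^{\ell}W(n,\ell).
$$
The same lemma gives the running time.
\end{proof}

\subsection{Complete solution}

\begin{theorem}
\label{T-upper}
Consider problem \eqref{P-main} with integer lags under the assumptions of Section~\ref{S-OP}, and put $k=\max(1,\lfloor K/3\rfloor)$. A deterministic probing algorithm, which is not given $K$, finds the basis with
$$
2^{O(K)}(1+n/K)^{k}+O(Kn\log(\Delta+2))
$$
probes. Its running time, including the computation of $\bm{D}$ and of the probes, is $2^{O(K)}(1+n/K)^{k}L^{O(1)}$. All implied constants are absolute.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L-extract} to the vector $P(0,\ldots,0)$ to obtain a first column of $\bm{Z}$. Then repeat the following round.
\begin{enumerate}
\item
If some vector $\bm{z}_{s}\oplus\bm{d}_{j}$ is outside $\spn\bm{Z}$, apply Lemma~\ref{L-extract} to it, append the new basis vector to $\bm{Z}$, and end the round.
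\item
Otherwise, $\bm{Z}$ is closed. Compute the family $F$ of Theorem~\ref{T-family}, and probe its members. If $\max P(\bm{f})=0$ for some $\bm{f}\in F$, then $P(\bm{f})$ is a safe vector of $Y_{0}$, and is outside $\spn\bm{Z}$ by Lemma~\ref{L-closed}. Apply Lemma~\ref{L-extract} to it, and append the new basis vector. If there is no such $\bm{f}$, stop.
\end{enumerate}

Suppose that a basis vector $\bm{z}$ is missing when the algorithm stops. Then $\bm{z}\notin\spn\bm{Z}$, so $\bm{z}$ is safe and lies below some $\bm{f}\in F$. This gives $\bm{z}\leq P(\bm{f})\leq0$ and $\max P(\bm{f})=0$, a contradiction.

There are $K$ rounds, and $\bm{Z}$ always has at most $K$ columns. Since $W(n,\ell)$ is nondecreasing in $\ell$, each round makes at most $32^{K}W(n,K)+O(n\log(\Delta+2))$ probes. Finally, $K\leq5k$ implies
$$
W(n,K)\leq\bigl(e(2n+K)/k\bigr)^{k}\leq(10e)^{k}(1+n/K)^{k}.
$$
All numbers involved have length polynomial in $L$, and the time bound follows.
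\end{proof}

When the minimum span is small, a simpler family suffices.

\begin{corollary}
\label{C-bounded}
Under the same assumptions, the basis can be found in time $(\Delta+2)^{O(K)}L^{O(1)}$.
\end{corollary}

\begin{proof}
Take the vectors $\bm{f}_{I,T}$ with $|I|=|T|=1$, and the at most $(4\Delta)^{\ell}$ vectors that can stand in the middle of \eqref{I-two}. By Lemma~\ref{L-two}, the safe ones among them can replace $F$ in the algorithm.
\end{proof}

\section{Lower bounds}
\label{S-LB}

All the lower bounds come from one construction, in which three basis vectors encode one choice among $N$ alternatives. It uses start-finish constraints only, so all entries of $\bm{B}$ and $\bm{C}$ are $-\infty$ in this section.

\subsection{Construction of projects}

Let $k\geq1$ and $N\geq4$. Take a finite set $E$ disjoint from $[k]$, and subsets $E_{sj}\subseteq E$ for $s\in[k]$ and $j\in[N]$. A tuple $\sigma\in[N]^{k}$ is a \emph{cover} if $E_{1\sigma_{1}}\cup\cdots\cup E_{k\sigma_{k}}=E$.

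The matrix $\bm{A}$ has one top row, the rows $(s,t)$ for $s\in[k]$ and $t\in[N]$, and one check row for each $c\in E\cup[k]$. For each $s$, it has the columns $\bm{a}_{s}$, $\bm{a}_{s}'$, $\bm{a}_{s}''$ and $\bm{w}_{s1},\ldots,\bm{w}_{sN}$, with the following entries:
$$
\begin{array}{c|c|c|c|c}
&\text{top}&(s,t)&(r,t),\ r\ne s&\text{check row $c$}
\\\hline
\bm{a}_{s}&2N&1&0&0
\\
\bm{a}_{s}'&2N&N+t&0&0
\\
\bm{a}_{s}''&2N&2N+1-t&0&0
\\
\bm{w}_{sj}&2N&|t-j|&0&\text{$0$ if $c\in E_{sj}\cup\{s\}$, else $-1$}
\end{array}
$$

By repeating the top row and the column $\bm{a}_{1}$, we can make $\bm{A}$ square of any order $n\geq kN+3k+|E|$. The repetitions do not affect the arguments below.

Every column has maximum $2N$, and the least row maximum is $0$. Hence $\bm{D}=\bm{A}-2N$ and $\Delta=2N$. It is convenient to shift $Y_{0}$ and the basis by $2N$. By \eqref{E-Y0}, the shifted set is
$$
Y_{+}=\{\bm{A}\bm{u}\mid\bm{u}\leq0,\ \bm{A}\bm{u}\geq0\},
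$$
and each of its vectors has the top component $2N$.

For $\sigma\in[N]^{k}$, let $\bm{y}_{\sigma}$ have $2N$ in the top row, $|t-\sigma_{s}|$ in row $(s,t)$, and $0$ in the check rows.

\begin{theorem}
\label{T-construction}
The basis of this project consists of the vectors $\bm{a}_{s},\bm{a}_{s}',\bm{a}_{s}''$ for $s\in[k]$, and the vectors $\bm{y}_{\sigma}$ for all covers $\sigma$. In particular,
$$
K=3k+(\text{the number of covers}).
$$
\end{theorem}

\begin{proof}
Let $\bm{Z}$ be formed by the listed vectors. They belong to $Y_{+}$, since $\bm{y}_{\sigma}=\bigoplus_{s}\bm{w}_{s\sigma_{s}}$ when $\sigma$ is a cover.

We first note that, for every $\bm{z}\in Y_{+}$,
\begin{equation}
\bm{z}\oplus\bm{w}_{sj}
=
\bm{z}\oplus(\bm{a}_{s}'-N-j)\oplus(\bm{a}_{s}''+j-2N-1).
\label{E-vee}
\end{equation}
Indeed, in row $(s,t)$ the last two terms equal $t-j$ and $j-t$. In all other rows, both sides agree with $\bm{z}$. The remaining columns of $\bm{A}$ are themselves columns of $\bm{Z}$. Hence $\bm{Z}-2N$ is closed.

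Next, take $\bm{y}=\bm{A}\bm{u}\in Y_{+}$, and call a column used if its coefficient in $\bm{u}$ is $0$. The check rows have no positive entries, so each of them has the entry $0$ in some used column.

If one of $\bm{a}_{s},\bm{a}_{s}',\bm{a}_{s}''$ is used, then $\bm{y}\geq\bm{a}_{s}$. The same holds if $\bm{w}_{sj}$ and $\bm{w}_{sj'}$ with $j\ne j'$ are both used, because $\max(|t-j|,|t-j'|)\geq1$ for all $t$. In the remaining case, the check rows in $[k]$ show that exactly one column $\bm{w}_{s\sigma_{s}}$ is used for each $s$. The check rows in $E$ then show that $\sigma$ is a cover, and we have $\bm{y}\geq\bm{y}_{\sigma}$. In every case, $\bm{y}\in\spn\bm{Z}$ by Lemma~\ref{L-closed}.

Finally, suppose that a listed vector is a combination of the others. The top row shows that the largest coefficient is $0$. This is impossible for $\bm{a}_{s}'$ and $\bm{a}_{s}''$, which are the only listed vectors to reach $2N$ in the rows $(s,N)$ and $(s,1)$, respectively.

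For the other vectors, it suffices to see that they dominate no other listed vector. The vector $\bm{a}_{s}$ does not dominate $\bm{a}_{r}$ for $r\ne s$. As $N\geq4$, each remaining listed vector has a component of at least $2$ in some row $(r,t)$, and so is not dominated by $\bm{a}_{s}$ either. The vector $\bm{y}_{\sigma}$ vanishes in all rows $(s,\sigma_{s})$, whereas every other listed vector is positive in one of them.
\end{proof}

\begin{example}
Take $k=1$, $N=4$ and a one-element set $E$. Let $E_{12}=E$, and let the other subsets be empty. Without any repetitions, we obtain
$$
\bm{A}=
\left(
\begin{array}{rrrrrrr}
8&8&8&8&8&8&8\\
1&5&8&0&1&2&3\\
1&6&7&1&0&1&2\\
1&7&6&2&1&0&1\\
1&8&5&3&2&1&0\\
0&0&0&0&0&0&0\\
0&0&0&-1&0&-1&-1
\end{array}
\right).
$$
The minimum span is $8$, and the basis consists of columns $1$, $2$, $3$ and $5$. If the last entry of column $5$ is lowered to $-1$, only the first three remain. Column $5$ still takes part in optimal schedules, but these need no new generator. For instance, \eqref{E-vee} gives
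$$
\bm{a}_{1}\oplus\bm{w}_{12}
=
(8,1,1,1,2,0,0)^{T}
=
\bm{a}_{1}\oplus(\bm{a}_{1}'-6)\oplus(\bm{a}_{1}''-7).
$$
\end{example}

\subsection{The number of probes}

\begin{theorem}
\label{T-probes}
Let $K\geq3$, $k=\lfloor K/3\rfloor$ and $n\geq8k$. There is a project with $n$ activities, integer lags between $-1$ and $2n$, and $3k\leq K$ basis vectors, on which every deterministic probing algorithm makes at least
$$
(\lfloor n/k\rfloor-4)^{k}\geq(1+n/K)^{k}
$$
probes. A randomized probing algorithm that is correct on each project with probability at least $2/3$ makes, in expectation, at least a third of this number.
\end{theorem}

\begin{proof}
Put $N=\lfloor n/k\rfloor-4\geq4$. The displayed inequality follows from $1+n/K\leq1+(N+5)/3\leq N$. Let $E=\{c_{1},\ldots,c_{k}\}$, so that $kN+3k+|E|\leq n$.

In the base project, all sets $E_{sj}$ are empty, and there are $3k$ basis vectors. For each $\sigma\in[N]^{k}$, define a modified project by setting $E_{s\sigma_{s}}=\{c_{s}\}$ for all $s$. Its only cover is $\sigma$, so its basis has the single additional vector $\bm{y}_{\sigma}$. All these projects have the same $\Delta$ and the same truncated matrix.

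Let $P$ and $P_{\sigma}$ be the probe maps of the base and modified projects. Fix $\bm{f}\in\mathbb{R}^{n}$, and let $\lambda_{\sigma}$ be the largest number with $\bm{y}_{\sigma}+\lambda_{\sigma}\leq\bm{f}$. By \eqref{E-res},
$$
P_{\sigma}(\bm{f})=P(\bm{f})\oplus(\bm{y}_{\sigma}+\lambda_{\sigma}).
$$

We claim that $P_{\sigma}(\bm{f})\ne P(\bm{f})$ for at most one $\sigma$. Choose a tuple $\rho$ with the largest $\lambda_{\rho}$, and let $\sigma\ne\rho$, say $\sigma_{s}\ne\rho_{s}$. Then $\bm{a}_{s}\leq\bm{y}_{\sigma}\oplus\bm{y}_{\rho}$, and therefore $(\bm{a}_{s}\oplus\bm{y}_{\sigma})+\lambda_{\sigma}\leq\bm{f}$. The vector $\bm{a}_{s}\oplus\bm{y}_{\sigma}=\bm{a}_{s}\oplus\bigoplus_{r}\bm{w}_{r\sigma_{r}}$ belongs to the cone of the base project. Hence $\bm{y}_{\sigma}+\lambda_{\sigma}\leq P(\bm{f})$, which proves the claim.

Run the algorithm on the base project. For each $\sigma$, it must make a probe at which $P_{\sigma}$ and $P$ differ, or else it gives the same output on both projects. This takes $N^{k}$ probes. A randomized algorithm must make such a probe with probability at least $1/3$ for each $\sigma$. Summing over $\sigma$ gives the second statement.
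\end{proof}

Together with Theorem~\ref{T-upper}, this determines the worst-case number of probes for $n\geq8k$, up to a factor $2^{O(K)}$ and the additive cost of bisection. In particular, the exponent is exact.

\begin{corollary}
Fix $K\geq6$ and $\mu\geq2$. For projects with $n$ activities, integer lags of absolute value at most $n^{\mu}$, and at most $K$ basis vectors, the least worst-case number of probes made by a probing algorithm is $\Theta(n^{\lfloor K/3\rfloor})$.
\end{corollary}

\subsection{Running time and circuit size}

We now allow an algorithm to read all the data. The $k$-Dominating Set problem asks whether a graph has at most $k$ vertices whose closed neighborhoods contain all vertices. It is $\mathrm{W}[2]$-complete \cite{DF}.

In the $k$-Orthogonal Vectors problem, $k$ lists of $N$ vectors in $\{0,1\}^{m}$ are given. The question is whether one vector can be chosen from each list so that every coordinate vanishes in some chosen vector. We use the $k$-Orthogonal Vectors conjecture in the form that, for every $k\geq2$ and $\varepsilon>0$, no word RAM algorithm solves this problem in time $N^{k-\varepsilon}m^{O(1)}$ \cite{VW}. The conjecture is reported in \cite{Chukhin} to remain open after the recent refutations of the exponential time hypothesis (see \cite{Gaspers}). We make no use of that hypothesis.

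\begin{theorem}
\label{T-time}
Consider algorithms that compute the basis for all projects with integer lags and start-finish constraints only. The following statements hold:
\begin{enumerate}
\item
Unless $\mathrm{P}=\mathrm{NP}$, none runs in time polynomial in $L$ and $K$, even if all lags lie between $-1$ and $8$.
\item
Unless $\mathrm{FPT}=\mathrm{W}[2]$, none runs in time $\varphi(K)L^{O(1)}$ with computable $\varphi$.
\item
Assume the $k$-Orthogonal Vectors conjecture, and fix $k\geq3$ and $\varepsilon>0$. Then none runs in time $O(n^{k-\varepsilon})$ on the projects with $K=3k$ and lags between $-1$ and $2n$. In particular, none runs in time $\varphi(K)n^{\beta K}L^{O(1)}$ with $\beta<1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given sets $E_{sj}$, form the project of order $n=kN+3k+|E|$, and run the algorithm for the time that it is allowed when $K=3k$. By Theorem~\ref{T-construction}, it halts with $3k$ vectors exactly when there is no cover. It remains to encode each problem by covers.

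For a formula in conjunctive normal form with $k$ variables, let $E$ be the set of clauses, and put $N=4$. Let $E_{s1}=E_{s2}$ consist of the clauses satisfied by making variable $s$ true, and $E_{s3}=E_{s4}$ of those satisfied by making it false. A cover exists exactly when the formula is satisfiable. This proves the first statement.

For a graph with $N\geq4$ vertices, let $E$ be the vertex set, and $E_{sj}$ be the closed neighborhood of the $j$th vertex. A cover exists exactly when there is a dominating set of size at most $k$. Here $n=(k+1)N+3k$, and the second statement follows.

For $k$ lists of vectors, let $E$ be the set of the $m$ coordinates. Let $E_{sj}$ consist of the coordinates at which the $j$th vector of list $s$ vanishes. The covers are then the required choices. Since $n=O(N+m)$, the problem is solved in time $O((N+m)^{2}+(N+m)^{k-\varepsilon})$, contrary to the conjecture. For the last assertion, note that $L=O(n^{2}\log n)$, and that $3\beta k+O(1)\leq k-1$ for large $k$.
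\end{proof}

The same encoding gives an unconditional bound for circuits. These have AND and OR gates of unbounded fan-in, and their inputs are literals and constants. Chukhin \cite[Corollary~1.4]{Chukhin} proved the following. For fixed $h\geq1$, $k\geq2$ and $\varepsilon>0$, and all large $N$, every circuit of depth $h$ that solves $k$-Dominating Set on $N$ vertices has at least $N^{k-\varepsilon}$ gates.

\begin{corollary}
\label{C-circuits}
Fix $h\geq1$, $k\geq2$ and $\varepsilon>0$, and let $n$ be sufficiently large. Suppose that a circuit of depth $h$ reads in binary an $n\times n$ integer matrix $\bm{A}$ with entries between $-1$ and $2n$, and decides whether $K>3k$. Then it has at least $n^{k-\varepsilon}$ gates.
\end{corollary}

\begin{proof}
Encode a graph with $N=\lfloor(n-3k)/(k+1)\rfloor$ vertices as in the previous proof, in a matrix of order $n$. Each entry of $\bm{A}$ depends on at most one edge. Every input bit thus becomes a constant, an edge variable or its negation, and the circuit solves $k$-Dominating Set with no additional gates. It therefore has at least $N^{k-\varepsilon/2}\geq n^{k-\varepsilon}$ gates.
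\end{proof}

\section{Conclusions}

For integer lags, the basis of the optimal finish times can be computed without the generating matrix for the start times, which may be exponentially larger. For a fixed number $K$ of basis vectors and polynomially bounded lags, this takes time $n^{K/3+O(1)}$. The exponent $\lfloor K/3\rfloor$ is exact for the number of probes when $K\geq6$. For the running time of unrestricted algorithms, the coefficient $1/3$ is optimal under the $k$-Orthogonal Vectors conjecture.

Two gaps remain. The upper and conditional lower bounds on time differ by an additive constant in the exponent, which comes from the cost of producing and evaluating each probe. The bounds on probes differ by a factor $2^{O(K)}$, which matters when $K$ grows with $n$.

\end{document}
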